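# Global stochastic approximation with few stored points

Claude

*Autonomous unpublished manuscript*

CONTENTS

1. Informal background. Formulation of the problem
2. General structure of $k$-point processes
3. The fundamental lower bound
4. Processes for an arbitrary function
5. Stored points as memory
6. Optimal experimental design

References

## 1. Informal background. Formulation of the problem

We are concerned with the following task.

(P1) *A real function $F$ on a probability space $(\mathfrak X,\mathfrak B,\mu)$ is observed with random errors. Find a point $x$ whose rank $V(x)=\mu\{y: F(y)>F(x)\}$ is small.*

The *set* $\mathfrak X$ has no further structure. We can draw a point from $\mu$, keep it and copy it, as one does with a strain of bacteria. We cannot read its coordinates, and we cannot test two points for equality.

The *function* is accessible through comparisons. We take one observation at each of two points and learn which observation is larger.

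The *methods* that interest us descend from the process of Zieliński [15]. That process holds one point, compares it with a new one and keeps the winner. It collects no statistics and has no clock. For bounded $F$, unbounded errors and uniform sampling, its limit density is a non-decreasing function of $F$, but remains positive everywhere. Zieliński asked for an optimal design, showed that his randomized class contains none, and left other classes aside. We make the question quantitative by fixing the number of stored points.

(P2) *A time-homogeneous process holds $k$ points and nothing else. At each step it makes one comparison and overwrites some of its points with copies of others, or of a new point. How large must $k$ be for its output $X_n$ to satisfy $P\{V(X_n)>\varepsilon\}\le\varepsilon$ for all large $n$?*

The *earlier work* follows two lines. The first overcomes errors by averaging. Convergence theorems of this kind run from Devroye [4] to Zhou and Spall [14], and nearly optimal rates are given by Carpentier and Valko [3]. Streaming methods such as those of Assadi and Wang [2] store very few points, but they also keep counters. Hellman and Cover [7] showed that a time-homogeneous automaton needs $\log_2(1/s)-O(1)$ bits to find the sign of a bias $\pm s$ in a coin. Already for $F(x)=x$ on $[0,1]$ with normal errors, (P2) involves biases of order $\varepsilon$.

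The second line overcomes errors by keeping a population. In the usual models the population must grow like the reciprocal of the difference to be detected (Harik et al. [6], Sella and Hirsh [13]). Populations placed on graphs can amplify selection (Lieberman, Hauert and Nowak [8]), even for advantages polynomially small in the population size (Giakkoupis [5]). In chemical kinetics, Owen and Horowitz [12] found that the greatest sensitivity of $k$ two-state sites is $2^k-1$. Their sites, unlike our points, respond to one another's exact states.

Both lines suggest that storage of order $\log(1/\varepsilon)$ is the least one can hope for. Our aim is to show that exponentially less is enough. The results are as follows.

1° Suppose the distribution function of $F$ under $\mu$ is Hölder continuous. Then, for every continuous error distribution, **$O(\log\log(1/\varepsilon))$ points suffice**, and the accuracy is reached in a number of steps polynomial in $1/\varepsilon$ (Theorem 3). This is the main result.

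2° If, in addition, $F$ is bounded and the errors are unbounded, then $\log_2\log(1/\varepsilon)-O(1)$ points are necessary (Theorem 1). If also the measure of $\{F\ge\operatorname{ess\,sup}F-h\}$ is at least a power of $h$, the least mean error attainable with $k$ points is $\exp(-2^{\Theta(k)})$ (Theorem 4).

3° The Hölder assumption cannot be omitted. For arbitrary $F$, detecting a bias $s$ with fixed confidence, when a fixed fraction of the points is good, takes $(1+o(1))\log_2(1/s)$ points in the worst case (Theorems 1 and 2).

The reason for 1° is that the function being maximized can itself serve as memory. A stored point that creeps upwards in rank acts as a counter. Accurate comparisons give long counters, and long counters give more accurate comparisons. Each turn of this circle costs a bounded number of points and squares the accuracy.

Several ingredients have precedents. Chapter 3 uses the spanning-tree perturbation bound of O'Cinneide [11], also used in [12]. The doubling in Lemma 2 adapts the nested time scales of [12]. Repeated squaring with boundedly many new registers per level recalls Lipton's construction [9]. Reliable computation from unreliable parts goes back to von Neumann [10].

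## 2. General structure of $k$-point processes

Let $F$ be measurable. We make the following assumptions.

(A1) An observation at $x$ equals $F(x)+e$. The errors $e$ are independent and have a common continuous distribution function $G$. No moments are required. A *comparison* of $x$ and $y$ uses two new observations, even if $x=y$, and the point with the larger observation *wins*.

Thus $y$ wins with probability $r(F(y)-F(x))$. Here $r=(1+s)/2$, the function $s$ is odd and non-decreasing, and $s(h)=P\{|e-e'|\le h\}$ for $h\ge0$. The errors are *unbounded* if $r(h)<1$ for all $h$.

(A2) The state consists of points $x_1,\dots,x_k$ held in $k$ *places*. Unless stated otherwise, they are initially independent with distribution $\mu$. At each step a new point $x_0$ is drawn from $\mu$.

(A3) An *instruction* consists of indices $i,j\in\{0,\dots,k\}$ and two maps $\varphi^+,\varphi^-:\{1,\dots,k\}\to\{0,\dots,k\}$. At each step an instruction is drawn from a fixed distribution, the *design*, independently of everything else. The points $x_i$ and $x_j$ are compared. The new state is $(x_{\varphi(1)},\dots,x_{\varphi(k)})$, where $\varphi=\varphi^+$ if $x_j$ wins and $\varphi=\varphi^-$ otherwise.

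DEFINITION 1. This Markov chain is a *$k$-point process*. Its *output* $X_n$ is the content of the last place after $n$ steps.

The basic process of [15] with uniform sampling is a one-point process.

DEFINITION 2. The function $F$ is *$(\alpha,L)$-diffuse*, where $0<\alpha\le1$, if
$$\mu\{f\le F\le f+h\}\le Lh^\alpha\qquad\text{for all real } f \text{ and all } h>0.$$

Non-constant polynomials on a cube and Morse functions on a compact manifold are examples. For a diffuse function, $V$ is uniformly distributed on $[0,1]$ under $\mu$.

We shall twice use the following consequence of the Schwarz inequality.

(∗) If a random variable falls in a union of $n$ disjoint intervals with probability at least $1/2$, then two independent copies fall in the same one of these intervals with probability at least $1/(4n)$.

Applied to the errors, it gives a constant $c_G>0$ such that
$$s(h)\ge c_G\min(h,1),\qquad h\ge0. \tag{1}$$

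## 3. The fundamental lower bound

Fix a $k$-point process and $\theta\in(0,1)$, and put
$$\pi(A)=\sum_{n\ge0}\theta(1-\theta)^nP\{X_n\in A\}.$$
Let $\tilde\pi$ be the same quantity when $F$ is replaced by another function $\tilde F$.

LEMMA 1. *Let $\tilde F$ be constant on each cell of a partition of $\mathfrak X$ into $m$ sets of positive measure. Suppose that $0<c_1\le1\le c_2$ and that, for all $x,y$,*
$$c_1\,r(\tilde F(y)-\tilde F(x))\le r(F(y)-F(x))\le c_2\,r(\tilde F(y)-\tilde F(x)).$$
*Then for any non-empty unions of cells $A$ and $A'$,*
$$\frac{\pi(A)}{\pi(A')}\ge\Big(\frac{c_1}{c_2}\Big)^{m^k-1}\frac{\tilde\pi(A)}{\tilde\pi(A')}.$$

Proof. Let $I_n\in\{1,\dots,m\}^k$ list the cells containing the stored points. Define $w$ and $T$ by
$$w(u)=\sum_n\theta(1-\theta)^nP\{I_n=u\},\qquad w(u)T(u,v)=\sum_n\theta(1-\theta)^nP\{I_n=u,\ I_{n+1}=v\}.$$
Although $(I_n)$ need not be a Markov chain, $w$ is invariant for the positive stochastic matrix
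$$T_\theta(u,v)=(1-\theta)T(u,v)+\theta P\{I_0=v\}.$$

Under $\tilde F$ the sequence $(I_n)$ is a Markov chain, with transition matrix $\tilde T$. Conditioning on the state, the new point and the instruction gives $c_1\tilde T\le T\le c_2\tilde T$. Hence $c_1\tilde T_\theta\le T_\theta\le c_2\tilde T_\theta$.

By the Markov chain tree theorem [1], $w(u)$ is proportional to the sum, over spanning trees directed towards $u$, of the products of $T_\theta$ along the edges. Each tree has $m^k-1$ edges. So each such sum lies between $c_1^{m^k-1}$ and $c_2^{m^k-1}$ times its counterpart for $\tilde T_\theta$. Summing over the $u$ that correspond to $A$ and to $A'$ proves the lemma. ■

THEOREM 1. *Let $\sup F-\inf F\le D$ and $r(D)<1$, and put $\rho=r(D)/(1-r(D))$. For every $k$-point process and every set $A$ with $0<\mu(A)<1$,*
$$\limsup_{n\to\infty}P\{X_n\in A\}\ge\frac{\mu(A)}{\mu(A)+(1-\mu(A))\rho^{2^k-1}}\ge\mu(A)\rho^{-2^k}.$$

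Proof. Apply Lemma 1 with $\tilde F=0$, the cells $A$ and $A'=\mathfrak X\setminus A$, and $c_1=2(1-r(D))$, $c_2=2r(D)$. Under $\tilde F$ all copying is independent of the points drawn, so $\tilde\pi(A)=\mu(A)$. This gives the asserted lower bound for $\pi(A)$. Finally, $\limsup_{\theta\to0}\pi(A)\le\limsup_nP\{X_n\in A\}$. ■

Let $F$ be bounded and diffuse, and let the errors be unbounded. Taking $A=\{V\ge1/2\}$ shows that the requirement in (P2), with $\varepsilon<1/2$, forces $\varepsilon\ge\frac12\rho^{-2^k}$. Hence
$$k\ge\log_2\log(1/\varepsilon)-O(1). \tag{2}$$

## 4. Processes for an arbitrary function

**4.1. Selectors.** We first construct a reliable comparison that needs no counter. Given $\eta_1,\dots,\eta_l\in(0,1)$, define procedures $S_j(Q)$, where $Q$ is a distribution from which points can be drawn.

- $S_0(Q)$ compares two independent draws from $Q$ and returns the winner.
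- $S_j(Q)$ draws $z_j$ from $Q$ and repeatedly replaces it by the result of $S_{j-1}((1-\eta_j)\delta_{z_j}+\eta_jQ)$. After each replacement it stops with probability $\eta_j^2$ and returns $z_j$.

We call $S_l$ a *selector*. We apply it to $Q_l=(1-q)\delta_x+q\delta_y$, where $x$ and $y$ are held in two *source* places.

A selector can be run within (A3). Put $Q_{j-1}=(1-\eta_j)\delta_{z_j}+\eta_jQ_j$. A draw from $Q_j$ is the content of a place whose address has a fixed distribution. One step goes as follows.

1° Two draws from $Q_0$ are compared, and the winner is written into $z_1$.

2° For $j=1,2,\dots$, level $j$ stops with probability $\eta_j^2$ and, if $j<l$, then copies $z_j$ into $z_{j+1}$. This continues until some level does not stop or all have stopped.

3° The levels that stopped are refilled, highest first, by draws from their distributions $Q_j$.

If all levels stop, the step *closes a round* with result $z_l$. In that case we may insert further copying before 3°, for instance to load new sources, and 3° then *opens* the next round. Each step closes a round with probability $\omega=\prod_j\eta_j^2$, independently of the past. Apart from the comparison, all choices are independent of the stored points. Thus the whole step is one random instruction.

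Let $O_j(q,s)$ be the probability that $S_j((1-q)\delta_x+q\delta_y)$ returns a copy of the source $y$, when $y$ beats $x$ with probability $(1+s)/2$. Write
$$g_M(q)=\frac{Mq}{Mq+1-q}.$$
This map multiplies the odds of $q$ by $M$.

LEMMA 2. *For every $\beta>0$ there is a constant $C$ such that, for all $s_0\in(0,1]$ and $M\ge3$, some selector satisfies:*

(i) $l\le(1+\beta)\log_2(s_0^{-1}\log M)+C$ *and* $1/\omega\le(M/s_0)^C$;

(ii) $O_l(q,s)\le q$ *for* $s\le0$;

(iii) $O_l(q,s)\ge g_M(q)$ *for* $s\ge s_0$;

(iv) $O_l(q,s)\ge g_{1+s}(q)$ *for* $s\ge0$.

Proof. Label copies of $x$ by 0 and copies of $y$ by 1. A comparison returns the maximum of two labels with probability $(1+s)/2$ and their minimum otherwise. Both operations are monotone, so a coupling shows that $O_j$ is non-decreasing in $q$ and in $s$. Also $O_j(q,0)=q$. This gives (ii).

Choose $a\in(0,1/8]$ so that $\kappa=2-4a$ satisfies $\log_2\kappa\ge1/(1+\beta)$. Put $M_j=(1+s_0)^{\kappa^j}$ and $\eta_j=a/M_{j-1}$. We claim that
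$$O_j(q,s)\ge g_{(1+s)^{\kappa^j}}(q)\qquad\text{for } 0\le s\le s_0. \tag{3}$$
For $j=0$ this follows from $O_0(q,s)=q+sq(1-q)$.

Assume (3) for $j-1$, and let $0<q<1$. Write $R=(1+s)^{\kappa^{j-1}}$, $J=R^{1-a}$ and $\eta=\eta_j$, so that $\eta\le a/R$. The label of $z_j$ is a two-state Markov chain. Its probabilities of going up and down satisfy
$$u=O_{j-1}(\eta q,s)\ge\frac{R\eta q}{1+(R-1)\eta}\ge J\eta q,$$
$$v=1-O_{j-1}(1-\eta+\eta q,s)\le\frac{\eta(1-q)}{(1-\eta)R+\eta}\le\frac{\eta(1-q)}J.$$
Here we used $(R-1)\eta\le a\log R$ and $(1-\eta)R+\eta\ge R^{1-\eta}$.

It follows that $\bar q=u/(u+v)\ge q$. By monotonicity, $\lambda=1-u-v\ge0$. If $N$ is the number of replacements, then
$$O_j=\bar q-(\bar q-q)E\lambda^N,\qquad E\lambda^N=\frac{\eta^2\lambda}{u+v+\eta^2\lambda}\le\frac{\eta^2}{u+v+\eta^2}.$$
Therefore
$$\frac{O_j}{1-O_j}\ge\frac{u+\eta^2q}{v+\eta^2(1-q)}\ge\frac q{1-q}\cdot J\cdot\frac{J+\eta}{1+\eta J}.$$
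For $1\le t\le J$, the derivative of $\log\frac{t+\eta}{1+\eta t}$ with respect to $\log t$ is
$$1-\frac\eta{t+\eta}-\frac{\eta t}{1+\eta t}\ge1-2a.$$
So the odds are multiplied by at least $J^{2-2a}\ge R^\kappa$, which proves (3).

Let $l$ be the least index with $M_l\ge M$. Then (3) and monotonicity give (iii) and (iv). Moreover $l\le1+\log_\kappa(2s_0^{-1}\log M)$. Since $\kappa\ge3/2$, we have $\sum_{j<l}\log M_j\le3\log M$, and so $1/\omega\le a^{-2l}M^6$. This gives (i). ■

**4.2. A logarithmic number of points.**

THEOREM 2. *For every $\beta>0$ there is a constant $C$ with the following property. For all $s_0,p,\delta\in(0,1/2]$ there is a $k$-point process with*
$$k\le(1+\beta)\log_2\Big(\frac1{s_0}\log\frac1{p\delta}\Big)+C$$
*such that, whenever $\mu\{F\ge f\}\ge p$ and $s(h)\ge s_0$, and from any initial state,*
$$P\{F(X_n)\le f-h\}\le\delta\qquad\text{for all } n\ge(s_0p\delta)^{-C}.$$

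Proof. Put
$$T=\lceil6/(p\delta)\rceil,\qquad \Lambda=3(T+1)/\delta,\qquad M=6\Lambda/\delta,\qquad q=1/(M+1).$$
Use the selector of Lemma 2. When a round closes, write its result into the source $x$, which is also the output, and write the new point into $y$. By Lemma 2, a worse point displaces $x$ with probability at most $q$. A point better by at least $h$ displaces it with probability at least $1/2$.

Let $n\ge n_0=\lceil\Lambda/\omega\rceil$, and consider three events.

(a) Fewer than $T+1$ rounds open during steps $n-n_0+1,\dots,n$. By Markov's inequality this has probability at most $(T+1)/(\omega n_0)\le\delta/3$.

(b) Some round opened during these steps lowers $F(x)$. This has probability at most $\omega n_0q\le2\Lambda q\le\delta/3$.

(c) Each of the first $T$ rounds opened after step $n-n_0$ begins with $F(x)\le f-h$ and ends with $F(x)<f$. This has probability at most $(1-p/2)^T\le\delta/3$.

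Outside these events $F(X_n)>f-h$. The bounds on $k=l+2$ and on $n_0$ follow from Lemma 2(i). ■

The leading term is sharp. Let $F$ equal $f$ on a set of measure $p$ and $f-h$ elsewhere, with $s(h)=s_0\le1/2$ and $p,\delta\le1/4$. Then $\log\rho\le3s_0$, while Theorem 1 requires $\rho^{2^k}\ge9/(16p\delta)\ge(p\delta)^{-1/2}$. Hence
$$k\ge\log_2\Big(\frac1{s_0}\log\frac1{p\delta}\Big)-3.$$
Any substantial improvement must therefore exploit the fact that $F$ takes many values.

## 5. Stored points as memory

**5.1. Preliminary remarks.** In this chapter we allow ourselves a program and some bits of memory. Chapter 6 will remove them.

Let $F$ be $(\alpha,L)$-diffuse and put $K=\lceil6/\alpha\rceil$. About comparisons we now assume only that $y$ beats $x$, independently of the past, with probability $\frac12[1+\tilde s(F(y)-F(x))]$, where
$$\tilde s\text{ is odd},\qquad\tilde s(h)\ge c\min(h,1)\quad\text{for } h\ge0, \tag{4}$$
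for some $c>0$. In particular, comparing a point with itself gives a fair coin.

Throughout the chapter, $B$ is a power of 2 that exceeds a constant depending only on $\alpha$, $L$ and $c$. A *trial* is an experiment with success probability $1/B$.

DEFINITION 3. A *$B$-comparator* is a subroutine that declares one of two given points $x,y$ the better, and errs with probability at most $B^{-K}$ whenever $|F(x)-F(y)|\ge B^{-K}$. Different calls use independent randomness.

Our goal is to turn a $B$-comparator into a $B^2$-comparator, using additional storage that does not grow with $B$.

**5.2. Timers.** A *timer* holds a point $z$. Initially $z$ is absent, and every point counts as better than it.

During one *tick* the timer performs trials until the third success, and draws a new point at each failure. It uses the $B$-comparator to discard the points that are not better than $z$, and to keep a running minimum $z'$ of the others. If no point is kept, the timer *rings*. Otherwise $z'$ replaces $z$.

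A timer needs three places and a bounded number of bits. Let $N$ be the number of the tick at which it rings.

LEMMA 3. *We have $EN\le B^3$, and*
$$P\{|N-2B|>t\}\le34B/t^2\qquad\text{for } 4\le t\le B.$$

Proof. The number $\nu$ of points drawn in one tick satisfies
$$E(1-u)^\nu=(1+(B-1)u)^{-3},\qquad E\nu\le3B,\qquad E\nu^2\le12B^2. \tag{5}$$
The timer rings whenever $\nu=0$, which has probability $B^{-3}$. This gives the first assertion.

Consider an ideal timer that uses the same trials and points but compares without error. The height $1-V$ of a new point is uniform on $[0,1]$. By (5), a tick raises the height of $z$ by $\zeta/(B-1)$, where $P\{\zeta>u\}=(1+u)^{-3}$, and rings if the new height would exceed 1. The ideal ringing time $N^*$ is therefore distributed as
$$\min\{n:\zeta_1+\dots+\zeta_n>B-1\},$$
where the $\zeta_i$ are independent, with mean $1/2$ and variance $3/4$. (Three successes were required in order to make this variance finite.)

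The mean of the sum exceeds $B-1$ by at least $t/2$ when $n=\lfloor2B+t\rfloor$. It falls short of $B-1$ by at least $t/4$ when $n=\lfloor2B-t\rfloor$. Chebyshev's inequality gives
$$P\{|N^*-2B|>t\}\le 9B/t^2+24B/t^2.$$

The event in the lemma is determined by the first $3B$ ticks. Let $W$ be the number of points assigned to these ticks, so that $EW\le9B^2$ and $EW^2\le108B^4$. The real and ideal timers agree during these ticks unless two of the points have values closer than $B^{-K}$, or the comparator errs on a pair whose values are at least that far apart. There are at most $2W$ calls. Hence the probability of disagreement is at most
$$54B^4\cdot L(2B^{-K})^\alpha+18B^2\cdot B^{-K}\le1/B. \tag{6}$$
Since $1/B\le B/t^2$, the lemma follows. ■

**5.3. Improvement of a coin.** A *coin of bias $b$* is a subroutine whose independent calls return heads with probability $(1+b)/2$.

Given a coin, start two timers and toss the coin repeatedly. Let the first timer tick at every head and the second at every tail. Return heads if the first timer rings first, and tails otherwise. We call this new coin the *race* of the given one, and denote its bias by $\Phi(b)$.

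The errors of the timers may be far larger than $b$. They do no harm, because the two timers have exactly the same distribution.

LEMMA 4. *The function $\Phi$ is odd and non-decreasing, and*
$$\Phi(b)\ge\tfrac1{76}\min(\sqrt B\,b,1)\quad(b\ge0),\qquad\Phi(\tfrac1{76})\ge1-\tfrac12B^{-1/2}.$$

Proof. The ringing times $N,N'$ of the two timers, counted in their own ticks, are independent, identically distributed and independent of the tosses. Represent heads and tails by independent Poisson processes of rates $1+b$ and $1-b$. The timers then ring at the moments $\Gamma/(1+b)$ and $\Gamma'/(1-b)$. Here $\Gamma$ is a sum of $N$ standard exponential variables, and $\Gamma'$ is an independent copy of $\Gamma$. Thus heads is returned exactly when
$$Z=\frac{\Gamma-\Gamma'}{\Gamma+\Gamma'}<b.$$
The variable $Z$ is symmetric and has no atoms. So $\Phi$ is odd, and $\Phi(b)=P\{|Z|\le b\}$ for $b\ge0$.

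Given $N$, the variable $\Gamma$ has mean and variance $N$. By Lemma 3,
$$P\{|\Gamma-2B|>2t\}\le37B/t^2,\qquad4\le t\le B. \tag{7}$$
Take $t=9\sqrt B$. With probability at least $1/2$, $\Gamma$ lies in a fixed interval of length $36\sqrt B$ contained in $[B,3B]$. For $0<b\le B^{-1/2}$, cut this interval into at most $19/(\sqrt B\,b)$ pieces of length at most $2Bb$. If $\Gamma$ and $\Gamma'$ lie in the same piece, then $|Z|\le b$. Now (∗) gives $\Phi(b)\ge\sqrt B\,b/76$. Monotonicity covers larger $b$.

Finally, (7) with $t=B/152$ gives $1-\Phi(1/76)\le74\cdot152^2/B$. This implies the last assertion for large $B$. ■

**5.4. Improvement of a comparator.** The *cost* of a subroutine is the supremum, over its arguments, of its mean number of elementary actions. For the present a trial counts as one action.

LEMMA 5. *From a $B$-comparator of cost $\tau\ge1$ one can build a $B^2$-comparator of cost at most $B^C\tau$. Besides the storage needed for one call of the $B$-comparator and for one trial, it uses at most $C$ places and $C$ bits. The constant $C$ and the program of the construction depend only on $\alpha$.*

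Proof. Regard a comparison of the arguments $x,y$ as a coin, with heads meaning that $y$ wins. Form its race, then the race of that race, and so on, $8K+5$ times in all. Decide by the majority of $8K+1$ tosses of the last coin.

Suppose $F(y)-F(x)\ge B^{-2K}$; the opposite case is symmetric. By (4), the first coin has bias at least $B^{-2K-1}$. Lemma 4 gives $\Phi(b)\ge\min(B^{1/4}b,1/76)$. So after $8K+4$ races the bias is at least $1/76$. After one more race, the probability of tails is at most $B^{-1/2}/4$. The majority is therefore wrong with probability at most
$$2^{8K+1}\big(B^{-1/2}/4\big)^{4K+1}\le B^{-2K}.$$

At most $2(8K+5)$ timers exist at any moment. Every call of the $B$-comparator, and every trial, ends before the next one begins. This proves the statement about storage.

A tick has cost $O(B\tau)$. By Lemma 3, a race makes on average at most $2B^3$ tosses, and as many ticks. Whether a further toss is made depends only on the past. Hence the cost of a race is at most $O(B^3)$ times the combined cost of a toss and a tick. Iterating $8K+5$ times gives the cost bound. ■

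We now fix a model of computation.

DEFINITION 4. A *machine* has finitely many states, finitely many registers holding points, and a finite tape scanned by a head. Each cell of the tape holds one bit and one point. Each non-halting state prescribes an operation of one of two kinds.

(a) Move the head, write a bit, copy a point among the registers and the scanned cell, or draw a new point into a register. Then pass to a specified state.

(b) Read the scanned bit, or compare two registers. Then pass to one of two distinct specified states, according to the outcome.

The *result* is the content of the first register when the machine halts.

LEMMA 6. *For every $\alpha$ there are a machine and an integer $C$ with the following property. Let $d\ge d_0(\alpha,L,c)$ and $B=2^{d2^d}$. Started on a tape of $Cd$ cells whose bits encode $d$, the machine halts after at most $B^C$ operations on average, and its result $X$ satisfies*
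$$P\{V(X)>B^{-1/2}\}\le2/B.$$

Proof. Put $B_j=2^{d2^j}$ for $0\le j\le d$. By (4) and Hoeffding's inequality, the majority of $B_0^{2K+3}+1$ comparisons is a $B_0$-comparator. Its counters occupy $O(d)$ bits. Applying Lemma 5 $d$ times gives a $B$-comparator. Since $\prod_{j<d}B_j\le B$, its cost is $B^{O(1)}$.

Draw $\nu+1$ points one after another, with $\nu$ as in (5), and use this comparator to keep a running maximum. The estimate (6) shows that the true maximum is returned with probability at least $1-1/B$. By (5), the rank of the true maximum exceeds $B^{-1/2}$ with probability at most $B^{-3/2}$.

It remains to place the procedure on the tape. At most one call is active at each level, and it needs boundedly many cells. All levels above the lowest run the same program, so one finite set of states serves for every $d$. A trial at level $j$ consists of $d2^j$ fair tosses and succeeds if all are heads. One counter of $O(d)$ bits serves all trials, since no two overlap, and $j$ is found from the position of the active call on the tape. Thus $O(d)$ cells suffice. Each elementary action, including a trial, takes at most $d^{O(1)}2^d\le B$ operations. ■

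## 6. Optimal experimental design

**6.1. The main theorem.** A $k$-point process has no program counter and cannot read any part of its state without error. Nevertheless it can imitate the machine of Lemma 6 with only a constant factor more storage.

THEOREM 3. *For every $\alpha\in(0,1]$ there is a constant $C$ with the following property. For each $\varepsilon\in(0,1/20)$ there is a $k$-point process, whose design depends only on $\alpha$ and $\varepsilon$, with*
$$k\le C\log\log(1/\varepsilon).$$
*If $F$ is $(\alpha,L)$-diffuse, $G$ is continuous and $\varepsilon\le\varepsilon_0(\alpha,L,G)$, then from any initial state this process satisfies*
$$P\{V(X_n)>\varepsilon\}\le\varepsilon\qquad\text{for all } n\ge\varepsilon^{-C}.$$

Proof. Let $d\ge2$ be the least integer with $B=2^{d2^d}\ge\varepsilon^{-3}$. Then $B\le\varepsilon^{-12}$ and $d=O(\log\log(1/\varepsilon))$. In this proof, constants implied by $O(\cdot)$ depend only on $\alpha$.

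Take the machine of Lemma 6, with state set $\Sigma$ and $\ell=O(d)$ cells. Let $\tau=B^{O(1)}$ be $\ell|\Sigma|$ times the bound on its mean number of operations. Put $s_0=2^{-d}$.

1. *Two standard points.* Let $f^-<f^+$ be lower and upper quartiles of $F$. By diffuseness, $f^+-f^-\ge3h_0$, where $h_0=\frac13(2L)^{-1/\alpha}$. For small $\varepsilon$, (1) gives $s(h_0)\ge s_0$.

Take two auxiliary processes from Theorem 2, with $\beta=1$, $p=1/4$ and $\delta=1/B$. In the second, interchange $\varphi^+$ and $\varphi^-$, so that it maximizes $-F$. Each uses $O(d)$ places. Once each has made at least $n_1=B^{O(1)}$ steps, their outputs $x^+$ and $x^-$ satisfy
$$F(x^+)-F(x^-)\ge h_0 \tag{8}$$
with probability at least $1-2/B$. The main part of our process keeps its own copies of two such points. They change only at the restarts described in part 5.

2. *Coding the machine.* The bit 1 is stored as the pair $(x^+,x^-)$, and the bit 0 as $(x^-,x^+)$. A tape cell is represented by one place for its point, a pair of places for its bit, and one further pair, called a *flag*, for each $\sigma\in\Sigma$. A flag is *raised* if it holds $(x^+,x^-)$ and *lowered* if it holds $(x^-,x^+)$. Initially only one flag is raised, namely that of the initial state in the scanned cell. All others are lowered.

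Arrange the cells in a ring. The *window* $W$ consists of the cells at positions $-1,0,1$ together with the registers. Its size is $O(1)$.

For $\sigma\in\Sigma$, define new contents $\Psi_\sigma(W)$ of the window, imagining the head at position 0. First lower all flags of cell 0. If $\sigma$ is a halting state, do nothing more.

- If $\sigma$ is of kind (a), perform its operation, and raise the flag of its successor in the cell to be scanned next.
- If $\sigma$ is of kind (b), let $(x,y)$ be the pair to be examined, that is, the pair coding the bit or the contents of the two registers. In cell 0, write $(x,y)$ into the flag of the successor that corresponds to a win of $x$. Write $(y,x)$ into the flag of the other successor.

Every entry of $\Psi_\sigma(W)$ is copied from a fixed address: a place of $W$, one of $x^\pm$, or the new point.

3. *One round.* Take the selector of Lemma 2 with $\beta=1$, the above $s_0$, and $M=B^2\tau$. It has $O(d)$ levels. Replace each of its places by a block consisting of one point, the *key*, and room for a copy of the window. Blocks are compared through their keys and are copied whole.

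To open a round, choose $\sigma$ uniformly from $\Sigma$. Let $(y,y')$ be the flag $\sigma$ of cell 0. Load the two sources with the blocks
$$(y;\ \Psi_\sigma(W))\qquad\text{and}\qquad(y';\ W),$$
and use $q=1/2$. When the round closes, write the window part of the result into the window. Then rotate the contents of the ring by one cell. We say that the flag *fires* if the first source is selected.

All of this is copying of the kind allowed in 4.1. The rotation brings every cell to position 0 in turn, so the selector never has to carry more than the window. This keeps the total number of places at $O(d)$.

4. *The rounds imitate the machine.* A flag $(y,y')$ fires with probability $\frac12[1+\tilde s(F(y)-F(y'))]$, where
$$\tilde s(h)=2O_l(\tfrac12,s(h))-1.$$
By symmetry of the two sources, $\tilde s$ is odd. By Lemma 2(iv), $\tilde s(h)\ge s(h)/3$ for $h\ge0$. So (4) holds with $c=c_G/3$.

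Call it a *misreading* if a flag that codes 1 is tested and does not fire, or a flag that codes 0 is tested and fires. Flags filled for a comparison of registers are not counted here. Under (8), Lemma 2(iii) bounds the conditional probability of a misreading by $1/M$ in each round. Couple the run with an ideal run in which misreadings never occur.

In the ideal run only the scanned cell has flags that can fire. It has either one raised flag, or two flags whose firing probabilities add up to 1. It reaches position 0 at least once in every $\ell$ rounds, and on each visit some flag fires with probability exactly $1/|\Sigma|$. Given that a flag fires, it belongs to the correct successor state. In particular, a comparison of registers is decided with the probabilities given by $\tilde s$. Whether a flag fires is independent of the new point used in $\Psi_\sigma(W)$.

The successive firings therefore form a run of the machine of Lemma 6. This run halts after at most $\tau$ rounds on average, and the registers then remain unchanged.

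5. *Restarts.* Whenever a round closes, perform a *restart* with probability $1/(B\tau)$ before opening the next round. A restart copies the first register into the output place, takes new standard points from the auxiliary processes, and writes the initial configuration of the machine. This too is copying at fixed addresses.

Each step of the complete process is given, with probability $1/3$ each, to the main part or to one of the two auxiliary processes. We have now defined a $k$-point process with $k=O(d)$. Each step is a restart with a fixed probability $\omega_0\ge B^{-O(1)}$, independently of the past.

A *cycle* runs from one restart to the next. Call it *faulty* if the point that it delivers to the output has rank above $B^{-1/2}$. Consider a cycle that starts at a step $t>3n_1B$. It can be faulty only for one of the following reasons.

- An auxiliary process has made fewer than $n_1$ steps, or (8) fails. By Markov's inequality and part 1, this has probability at most $4/B$.
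- (8) holds, but a misreading occurs. A cycle has $B\tau$ rounds on average, so this has probability at most $B\tau/M=1/B$.
- The next restart comes before the ideal run halts. This has probability at most $\tau/(B\tau)=1/B$.
- The result of the ideal run has rank above $B^{-1/2}$. By Lemma 6, this has probability at most $2/B$.

The total is at most $8/B$.

Put $n_2=\lceil\sqrt B/\omega_0\rceil$ and let $n\ge n_2+3n_1B$. The last $n_2$ steps up to time $n$ contain fewer than two restarts with probability at most $2/\sqrt B$. Some cycle starting in these steps is faulty with probability at most $8\omega_0n_2/B\le16/\sqrt B$. If neither happens, then $V(X_n)\le B^{-1/2}\le\varepsilon$. Finally, $18/\sqrt B\le\varepsilon$ for small $\varepsilon$, and $n_2+3n_1B\le\varepsilon^{-O(1)}$. ■

Together with (2), this answers (P2) up to a constant factor for every bounded diffuse function and every continuous unbounded error distribution.

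**6.2. The mean value criterion.** In [15] designs are ranked by the limiting mean of $F$. Put $F_0=\operatorname{ess\,sup}F$ and
$$R_k=\inf\ \limsup_{n\to\infty}E[F_0-F(X_n)].$$
The infimum is over all $k$-point processes, including those designed with full knowledge of $F$ and $G$.

THEOREM 4. *Assume that* (i) *$F$ is bounded and diffuse;* (ii) *$\mu\{F\ge F_0-h\}\ge h^\gamma$ for some $\gamma>0$ and all small $h>0$;* (iii) *the errors are unbounded. Then there are constants $c,C>0$ such that, for all large $k$,*
$$\exp(-C\,2^k)\le R_k\le\exp(-2^{ck}).$$

Proof. Choose $h>0$ such that $A=\{F\le F_0-h\}$ has positive measure. Theorem 1 gives $R_k\ge h\mu(A)\rho^{-2^k}$.

For the upper bound, apply Theorem 3 with $\varepsilon=\exp(-e^{k/C})$, where $C$ is the constant of that theorem, and leave any surplus places unused. By (ii), $V(x)\le\varepsilon$ implies $F_0-F(x)\le(2\varepsilon)^{1/\gamma}$. Hence
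$$R_k\le(2\varepsilon)^{1/\gamma}+(\sup F-\inf F)\,\varepsilon.\qquad ■$$

The following example shows that diffuseness cannot be omitted even for one fixed function. Let $\mathfrak X=\{1,2,\dots\}$, $\mu\{i\}=2^{-i}$ and $F(i)=-(i+1)^{-i}$, and let the errors be normal. Then $F_0=0$, and (ii) holds with $\gamma=1$.

Given $k$, put $h=(k+1)^{-k}$. Let $\tilde F(i)=F(i)$ for $i<k$ and $\tilde F(i)=0$ for $i\ge k$. Use the $k+1$ cells $\{1\},\dots,\{k\},\{i>k\}$. The last two cells have equal measure and the same value of $\tilde F$, so they have equal $\tilde\pi$-measure. Hence $\tilde\pi\{i\le k\}\ge1/2$.

We have $|F-\tilde F|\le h$, and $\log r$ is Lipschitz on $[-1,1]$. So Lemma 1 applies with $c_2/c_1\le e^{Ch}$. Taking $A'=\mathfrak X$ gives $\pi\{i\le k\}\ge e^{-C}/2$ for every $\theta$, and therefore
$$R_k\ge\tfrac12e^{-C}(k+1)^{-k}.$$
This function has an abundance of nearly optimal points, but too few distinct values to serve as memory.

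The constants in Theorem 3 are large, and we have not tried to make the process practical. We do not know whether $(1+o(1))\log_2\log(1/\varepsilon)$ points suffice for diffuse functions.

## References

[1] V. Anantharam and P. Tsoucas, *A proof of the Markov chain tree theorem*, Statist. Probab. Lett. 8 (1989), pp. 189–192.

[2] S. Assadi and C. Wang, *Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits*, Proc. STOC 2020; arXiv:2004.04666.

[3] A. Carpentier and M. Valko, *Simple regret for infinitely many armed bandits*, Proc. ICML 2015; arXiv:1505.04627.

[4] L. P. Devroye, *On the convergence of statistical search*, IEEE Trans. Systems Man Cybernet. SMC-6 (1976), pp. 46–56.

[5] G. Giakkoupis, *Amplifiers and suppressors of selection for the Moran process on undirected graphs*, arXiv:1611.01585 (2016).

[6] G. Harik, E. Cantú-Paz, D. E. Goldberg and B. L. Miller, *The gambler's ruin problem, genetic algorithms, and the sizing of populations*, Evolutionary Computation 7 (1999), pp. 231–253.

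[7] M. E. Hellman and T. M. Cover, *Learning with finite memory*, Ann. Math. Statist. 41 (1970), pp. 765–782.

[8] E. Lieberman, C. Hauert and M. A. Nowak, *Evolutionary dynamics on graphs*, Nature 433 (2005), pp. 312–316.

[9] R. J. Lipton, *The reachability problem requires exponential space*, Research Report 62, Yale University, 1976.

[10] J. von Neumann, *Probabilistic logics and the synthesis of reliable organisms from unreliable components*, in: *Automata Studies*, Princeton 1956, pp. 43–98.

[11] C. A. O'Cinneide, *Entrywise perturbation theory and error analysis for Markov chains*, Numer. Math. 65 (1993), pp. 109–120.

[12] J. A. Owen and J. M. Horowitz, *Size limits the sensitivity of kinetic schemes*, Nature Communications 14 (2023), 1280; arXiv:2112.07777.

[13] G. Sella and A. E. Hirsh, *The application of statistical physics to evolutionary biology*, Proc. Natl. Acad. Sci. USA 102 (2005), pp. 9541–9546.

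[14] Z. Zhou and J. C. Spall, *Blind random search with noisy measurements: almost sure convergence and convergence rates*, arXiv:2610.33302 (2026).

[15] R. Zieliński, *Global stochastic approximation*, Dissertationes Mathematicae, PWN, Warszawa 1977.
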